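# The Power Descent beyond Monotonicity: Exact Learning Rates for Alpha-divergence Minimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

For every $\alpha\neq1$, we determine the learning rates $\eta\in(0,2)$ at which the Power Descent finds the $\alpha$-divergence optimal weights of every finite mixture model. The condition is $\eta\le1+\min(d,1/d)$, where $d$ is the distance from $\alpha$ to $[0,1]$. When $\alpha<1$, this is exactly the range in which the divergence was known to decrease. When $\alpha>1$, convergence outlasts the decrease of the divergence, because a second quantity increases at each step: an evidence lower bound that is tighter than the Variational Rényi bound. In particular, the multiplicative update for non-negative least squares with positive data converges for every exponent in $(0,2)$. Above the threshold, we construct Gaussian mixture models on which an open set of initialisations is attracted to a periodic orbit.

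## 1 Introduction

Variational Inference replaces an intractable posterior density by its best approximation in a simpler family. When that family consists of mixtures with fixed components and the error is measured by the $\alpha$-divergence, the problem is convex. The Power Descent of Daudel, Douc and Portier (2021) addresses it by multiplying each weight by a power of the corresponding gradient coordinate. The power is set by a learning rate $\eta$, and the divergence decreases whenever $\eta\le1$.

Daudel, Douc and Roueff (2023, Section 5.2) enlarged this range to $\eta\le\min(1-\alpha,1-1/\alpha)$ for $\alpha<0$. Their bound has an unusual shape. It peaks at $\alpha=-1$, and it has no counterpart for $\alpha>1$, although the orders $\alpha$ and $1-\alpha$ give the same divergence with its arguments exchanged. Does this bound mark a change in the long-run behaviour of the algorithm, and does it have a mirror image?

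We answer both questions positively. Set

$$
\eta_c(\alpha)=\begin{cases}\min\big(1-\alpha,\ 1-\frac1\alpha\big),&\alpha<0,\\[2pt] 1,&0\le\alpha<1,\\[2pt] \min\big(\alpha,\ \frac{\alpha}{\alpha-1}\big),&\alpha>1.\end{cases}
$$

For $\eta\in(0,2)$, the Power Descent converges on every model if and only if $\eta\le\eta_c(\alpha)$. The argument proceeds in the following stages.

- Section 2 defines the algorithm and explains why linearising it does not reveal the threshold.
- Section 3 identifies, for $\alpha>1$, a quantity that is monotonic up to $\eta_c(\alpha)$ even though the divergence is not (Theorem 1).
- Section 4 proves that the weights converge to a minimiser when $\eta\le\eta_c(\alpha)$ (Theorem 2).
- Section 5 constructs attracting cycles when $\eta>\eta_c(\alpha)$ (Theorem 3).
- Section 6 compares these results with earlier work.

## 2 Notation and Convergence Problem

Let $k_1,\dots,k_J$ be probability densities on a $\sigma$-finite measure space $(\mathsf Y,\mathcal Y,\nu)$ and let $p$ be an unnormalised target. We write $\mathcal S_J$ for the simplex of $\mathbb R^J$, $\mathcal S_J^+$ for its points with positive coordinates, and $\mu k=\sum_j\mu_jk_j$. Products and functions of vectors are taken coordinatewise. The objective is

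$$
\Psi_\alpha(\lambda)=\int f_\alpha\Big(\frac{\lambda k}{p}\Big)\,p\,\mathrm d\nu,\qquad\lambda\in\mathcal S_J,
$$

where $f_0(u)=-\log u$ and $f_\alpha(u)=(u^\alpha-1)/(\alpha(\alpha-1))$ otherwise. We make one assumption on the model.

**(A1)** The functions $k_1,\dots,k_J,p$ are positive, $\int p\,\mathrm d\nu<\infty$, and $\Psi_\alpha$ is finite at some point of $\mathcal S_J^+$.

Two mixtures with positive weights are within constant factors of each other, so $\Psi_\alpha$ is then finite on all of $\mathcal S_J^+$. Since $f_\alpha$ lies above its tangent at $1$, $\Psi_\alpha$ is bounded below and, by Fatou's lemma, lower semicontinuous.

Throughout, $\alpha\ne1$, $\eta\in(0,2)$, and $\kappa$ satisfies $(\alpha-1)\kappa\ge0$. The Power Descent starts from $\lambda_1\in\mathcal S_J^+$ and sets $\lambda_{n+1}=\mathcal I(\lambda_n)$, where

$$
\mathcal I(\lambda)_j\ \propto\ \lambda_j\Big[\int k_j\Big(\frac{\lambda k}{p}\Big)^{\alpha-1}\mathrm d\nu+(\alpha-1)\kappa\Big]^{\eta/(1-\alpha)}.\tag{1}
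$$

Put $\beta=1-\alpha$ and $\tau=\beta/\eta$. To absorb $\kappa$, add to $\mathsf Y$ a point $*$ with $k_j(*)=1$ for all $j$, and let $\sigma=p^\beta\nu+(\alpha-1)\kappa\,\delta_*$. For $\mu\in(0,\infty)^J$, define

$$
B_j(\mu)=\int k_j(\mu k)^{-\beta}\mathrm d\sigma,\qquad w=B^{1/\beta},\qquad F(\mu)=\mu\,w(\mu)^\eta,
$$

$$
V(\mu)=\langle\mu,B(\mu)\rangle=\int(\mu k)^\alpha\mathrm d\sigma .
$$

These quantities are finite under (A1). The map $w$ is homogeneous of degree $-1$, so normalising an orbit of $F$ gives an orbit of $\mathcal I$. For $\alpha\neq0$, $\Psi_\alpha$ differs from $V/(\alpha(\alpha-1))$ by a constant on $\mathcal S_J$. For all $\alpha$, convexity gives

$$
\Psi_\alpha(\lambda')\ge\Psi_\alpha(\lambda)-\tfrac1\beta\langle\lambda'-\lambda,B(\lambda)\rangle,\qquad\lambda\in\mathcal S_J^+,\ \lambda'\in\mathcal S_J.\tag{2}
$$

We measure the size of a step by the squared Hellinger distance

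$$
\mathcal H(\lambda)=\big\langle\lambda,(\sqrt g-1)^2\big\rangle,\qquad\text{where } g=\frac{w(\lambda)^\eta}{\langle\lambda,w(\lambda)^\eta\rangle}\ \text{ and }\ \mathcal I(\lambda)=\lambda g .
$$

**Remark 1.** In the coordinates $\log\mu$, the Jacobian of $F$ is $\mathrm{Id}-\eta P$, with $P_{ji}=\mu_iB_j^{-1}\int k_jk_i(\mu k)^{\alpha-2}\mathrm d\sigma$. The matrix $P$ is stochastic and similar to a Gram matrix. At every point, the spectrum of the Jacobian therefore lies in $[1-\eta,1]$. Linear instability can only appear for $\eta>2$, whatever the value of $\alpha$.

## 3 A Second Monotonicity Property for $\alpha>1$

In this section $\alpha>1$, and we write $\gamma=\alpha-1$ and $\rho=\eta-1$. The condition $\eta\le\eta_c(\alpha)$ reads $\rho\le\min(\gamma,1/\gamma)$.

Let $\underline k=\min_jk_j$ and $\overline k=\max_jk_j$. On $\mathcal S_J$ we have $0<\int\underline k^\alpha\mathrm d\sigma\le B_j\le\int\overline k^\alpha\mathrm d\sigma<\infty$. By dominated convergence, $\log w$ is continuous on the closed simplex.

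The objective cannot serve as a Lyapunov function once $\eta>1$.

**Example 1 (Increase of the divergence).** Take two components with disjoint supports, for which $B(\mu)=(\mu_1^\gamma,2\mu_2^\gamma)$. Then $F(\mu)=(\mu_1^{-\rho},2^{-\eta/\gamma}\mu_2^{-\rho})$. If $\rho>0$ and $\lambda\to(1,0)$, then $\mathcal I(\lambda)\to(0,1)$, so that $V(\lambda)\to1$ and $V(\mathcal I(\lambda))\to2$. By Lemma 1 below, $\Psi_\alpha$ also increases on some model satisfying (A1).

We replace the objective by

$$
E(\mu)=\langle\mu,w(\mu)\rangle=\sum_j\mu_jB_j(\mu)^{-1/\gamma},
$$

which is invariant under rescaling of $\mu$. Fix $\lambda\in\mathcal S_J^+$ and put $w=w(\lambda)$ and $\hat\mu=\lambda w$. For each $y$, let $\pi_y$ be the probability vector proportional to $(\hat\mu_jk_j(y))_j$, and consider the logarithmic power means

$$
m_y(t)=\tfrac1t\log\langle\pi_y,w^t\rangle,\qquad m_y(0)=\langle\pi_y,\log w\rangle .
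$$

They are non-decreasing in $t$, so $\Delta_y=m_y(\gamma)-m_y(-1)$ is non-negative.

**Proposition 1.** *Assume (A1). If $\alpha>1$ and $\eta\le\eta_c(\alpha)$, then*

$$
E(\mathcal I(\lambda))-E(\lambda)\ \ge\ (1-|\rho|)\int(\hat\mu k(y))^\alpha\,\Delta_y\,\sigma(\mathrm dy).\tag{3}
$$

*Proof.* Let $\mu^{(t)}=\hat\mu w^t$, so that $\mu^{(-1)}=\lambda$ and $\mu^{(\rho)}=F(\lambda)$. Define

$$
S(t)=\big\langle\mu^{(-\gamma t)},B(\mu^{(t)})\big\rangle=\int(\mu^{(-\gamma t)}k)\,(\mu^{(t)}k)^\gamma\,\mathrm d\sigma .
$$

Since $B(\lambda)=w^{-\gamma}$, we have $S(-1)=\sum_j\hat\mu_j=E(\lambda)$. The inequality $u^{-1/\gamma}\ge1-(u-1)/\gamma$ gives

$$
E(\mathcal I(\lambda))=\sum_j\hat\mu_j\big[w_j^{-\gamma\rho}B_j(\mu^{(\rho)})\big]^{-1/\gamma}\ \ge\ E(\lambda)+\frac{S(-1)-S(\rho)}{\gamma}.
$$

From $\mu^{(t)}k(y)=\hat\mu k(y)\,e^{tm_y(t)}$ we obtain

$$
S(t)=\int(\hat\mu k(y))^\alpha\exp\big(\gamma t\,[m_y(t)-m_y(-\gamma t)]\big)\,\sigma(\mathrm dy).
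$$

At $t=-1$ the exponent equals $\gamma\Delta_y$. The assumption on $\eta$ places both $\rho$ and $-\gamma\rho$ in $[-1,\gamma]$, so at $t=\rho$ the exponent is at most $|\rho|\gamma\Delta_y$. Finally, $e^x-e^{|\rho|x}\ge(1-|\rho|)x$ for $x\ge0$, which yields (3). ∎

The right-hand side of (3) controls the length of the step, which gives our first theorem.

**Theorem 1.** *Assume (A1). If $\alpha>1$ and $\eta\le\eta_c(\alpha)$, there is $c>0$ such that*

$$
E(\mathcal I(\lambda))\ge E(\lambda)+c\,\mathcal H(\lambda)\qquad\text{for all }\lambda\in\mathcal S_J^+.
$$

*Proof.* The vector $X=\log w$ is bounded uniformly in $\lambda$, and the positive constants below do not depend on $\lambda$ or $y$. Taylor's formula gives

$$
\Delta_y\ge m_y(0)-m_y(-1)=\log\big\langle\pi_y,e^{-(X-\langle\pi_y,X\rangle)}\big\rangle\ge c_1\mathrm{Var}_{\pi_y}(X).
$$

Moreover, $\pi_y\ge c_2(\underline k/\overline k)(y)\,\lambda$ coordinatewise. A variance is the smallest mean squared deviation from a constant, so $\mathrm{Var}_{\pi_y}(X)\ge c_2(\underline k/\overline k)(y)\mathrm{Var}_\lambda(X)$. Since $\hat\mu k\ge c_3\underline k>0$, the right-hand side of (3) is at least $c_4\mathrm{Var}_\lambda(X)$. To finish, note that

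$$
\mathcal H(\lambda)\le\langle\lambda,(g-1)^2\rangle=\frac{\mathrm{Var}_\lambda(e^{\eta X})}{\langle\lambda,e^{\eta X}\rangle^2}\le c_5\mathrm{Var}_\lambda(X).\qquad∎
$$

The quantity $E$ has a Bayesian interpretation. When $\kappa=0$, the Variational Rényi bound of Li and Turner (2016) is $\mathcal L_\alpha=\beta^{-1}\log V$.

**Corollary 1 (A monotonic evidence bound).** *Under the assumptions of Theorem 1 with $\kappa=0$, the sequence $\log E(\lambda_n)$ is non-decreasing and*

$$
\mathcal L_\alpha(\lambda_n)\le\log E(\lambda_n)\le\max_{\mathcal S_J}\mathcal L_\alpha\le\log\int p\,\mathrm d\nu .
$$

*Proof.* For any $\kappa$, the power mean inequality gives

$$
V(\lambda)^{1/\beta}=\langle\lambda,w^\beta\rangle^{1/\beta}\le E(\lambda).\tag{4}
$$

Jensen's inequality with weights $\lambda_jk_j/\lambda k$ gives $V(\hat\mu)\le\langle\lambda,B(\lambda)w^\alpha\rangle=E(\lambda)$. Hence $\mathcal L_\alpha(\hat\mu/E(\lambda))\ge\log E(\lambda)$. The last inequality is the non-negativity of Rényi's divergence. ∎

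## 4 Convergence up to the Threshold

When $\alpha<1$, the decrease of $\Psi_\alpha$ for $\eta\le\eta_c(\alpha)$ is due to Daudel, Douc and Portier (2021) and Daudel, Douc and Roueff (2023). We need a quantitative version.

**Proposition 2.** *Assume (A1). If $\alpha<1$ and $\eta\le\eta_c(\alpha)$, then $\Psi_\alpha(\lambda_n)$ is non-increasing and $\sum_n\mathcal H(\lambda_n)<\infty$.*

*Proof.* Let $R=\alpha^{-1}\log V$ if $\alpha\ne0$. If $\alpha=0$, then $V$ is constant and we let $R=-\Psi_0/V$. In both cases $R$ is a decreasing function of $\Psi_\alpha$, and it is bounded above because $\lambda k\le\sum_jk_j$. It suffices to show that $R(\mathcal I(\lambda))-R(\lambda)\ge c\,\mathcal H(\lambda)$ for some $c>0$.

The function $\Lambda(s)=\log\langle\lambda,g^s\rangle$ is convex, vanishes at $0$ and $1$, and satisfies

$$
\Lambda(\tfrac12)=\log(1-\mathcal H/2)\le-\mathcal H/2 .
$$

Apply Jensen's inequality with weights $\lambda_jk_j/\lambda k$ to the concave function $u^\alpha/\alpha$, or to $\log u$ if $\alpha=0$. Since $B(\lambda)\propto g^\tau$, this gives

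$$
R(\mathcal I(\lambda))-R(\lambda)\ge\frac{\Lambda(\tau+\alpha)-\Lambda(\tau)}{\alpha},
$$

read as $\Lambda'(\tau)$ when $\alpha=0$. The right-hand side is the slope of $\Lambda$ between $s_0=\min(\tau,\tau+\alpha)$ and $s_1=\max(\tau,\tau+\alpha)$. The condition $\eta\le\eta_c(\alpha)$ says exactly that $s_0\ge0$ and $s_1\ge1$. Equality in both would force $\eta=2$, so one of the following cases applies.

(a) Case $s_0>0$. With $s=\min(s_0,\frac12)$, the slope is at least $-\Lambda(s)/(1-s)\ge-2s\Lambda(\frac12)\ge s\mathcal H$.

(b) Case $s_1>1$. The slope is at least $\Lambda(s_1)/s_1\ge-2\Lambda(\frac12)(s_1-1)/s_1\ge\mathcal H(s_1-1)/s_1$. ∎

The two ranges of $\alpha$ can now be handled together.

**Theorem 2.** *Assume (A1) and let $\eta\le\eta_c(\alpha)$. For every $\lambda_1\in\mathcal S_J^+$, the sequence $(\lambda_n)$ converges to a minimiser $\lambda^*$ of $\Psi_\alpha$ on $\mathcal S_J$, and*

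$$
\sum_{n\ge1}\big[\Psi_\alpha(\lambda_n)-\Psi_\alpha(\lambda^*)\big]<\infty .
$$

*Proof.* Write $\mathcal H_n=\mathcal H(\lambda_n)$. This sequence is summable, by Proposition 2 or by Theorem 1 and the boundedness of $E$. Let $\lambda^*$ be a cluster point of $(\lambda_n)$ and let $\mathsf A$ be its support.

*Step 1: $\Psi_\alpha(\lambda_n)\ge\Psi_\alpha(\lambda^*)$ for all $n$.* For $\alpha<1$, this follows from monotonicity and lower semicontinuity. For $\alpha>1$, continuity gives $\mathcal H(\lambda^*)=0$. Thus $w(\lambda^*)$ is constant on $\mathsf A$ and (4) is an equality at $\lambda^*$. Therefore

$$
V(\lambda_n)^{1/\beta}\le E(\lambda_n)\le E(\lambda^*)=V(\lambda^*)^{1/\beta},
$$

which proves the claim since $\beta<0$.

*Step 2: the whole sequence converges.* Let $K_n=\sum_{j\in\mathsf A}\lambda_j^*\log(\lambda^*_j/\lambda_{j,n})$ and $g_n=\lambda_{n+1}/\lambda_n$. There is $\epsilon>0$ such that $K_n\le\epsilon$ and $\mathcal H_n\le\epsilon$ together imply that $\lambda_n\ge\lambda^*/2$ and that $g_{j,n}\in[\frac12,2]$ for $j\in\mathsf A$.

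Let $\phi(u)=(u^\tau-1)/\tau$. For some $C\ge1$,

$$
\log u\ge\phi(u)-C(\sqrt u-1)^2,\qquad\phi(u)\ge u-1-C(\sqrt u-1)^2 .
$$

The first inequality holds on $[\frac12,2]$. The second holds on $(0,\infty)$ if $\tau>0$. If $\tau<0$, it holds on a compact subset of $(0,\infty)$ containing all the $g_{j,n}$, which exists because $\log w$ is then bounded.

Write $B(\lambda_n)=C_ng_n^\tau$ with $C_n>0$. By (2),

$$
\langle\lambda^*-\lambda_n,\phi(g_n)\rangle\ge\frac{\eta}{C_n}\big[\Psi_\alpha(\lambda_n)-\Psi_\alpha(\lambda^*)\big].
$$

Since $\langle\lambda_n,g_n-1\rangle=0$, we obtain, whenever $K_n\le\epsilon$ and $\mathcal H_n\le\epsilon$,

$$
K_n-K_{n+1}=\langle\lambda^*,\log g_n\rangle\ge\frac{\eta}{C_n}\big[\Psi_\alpha(\lambda_n)-\Psi_\alpha(\lambda^*)\big]-3C\mathcal H_n.\tag{5}
$$

Given $\epsilon'\in(0,\epsilon]$, choose $n_0$ with $K_{n_0}+3C\sum_{n\ge n_0}\mathcal H_n\le\epsilon'$. Step 1, (5) and induction give $K_n\le\epsilon'$ for all $n\ge n_0$. Hence $\lambda_n\to\lambda^*$.

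*Step 3: the limit is optimal.* We have $B_j(\lambda_n)\to B_j(\lambda^*)\in(0,\infty]$. For $\alpha>1$ this is continuity. For $\alpha<1$, use Fatou's lemma if $B_j(\lambda^*)=\infty$, and otherwise dominated convergence with $\lambda_n\ge\lambda^*/2$. The limit is finite for $j\in\mathsf A$, since $\lambda_j^*B_j(\lambda^*)\le V(\lambda^*)<\infty$.

Let $i\in\mathsf A$ and let $j$ be arbitrary. The ratio $\lambda_{j,n}/\lambda_{i,n}$ is bounded, and step $n$ multiplies it by $(w_j(\lambda_n)/w_i(\lambda_n))^\eta$. Hence $w_j(\lambda^*)\le w_i(\lambda^*)$. The vector $B(\lambda^*)/\beta$ is therefore finite and takes its largest value at every index of $\mathsf A$.

Taking $\lambda=\lambda_n$ in (2), using Step 1 and passing to the limit, we get $\Psi_\alpha(\lambda')\ge\Psi_\alpha(\lambda^*)$ for all $\lambda'$. Finally, $C_n=B_i(\lambda_n)g_{i,n}^{-\tau}$ is bounded, so summing (5) proves the last assertion. ∎

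**Example 2 (Non-negative least squares).** Let $A$ be a matrix and $b$ a vector, both with positive entries. From a positive starting point, iterate

$$
x_j\leftarrow x_j\Big(\frac{(A^Tb)_j}{(A^TAx)_j}\Big)^\eta .\tag{6}
$$

This is the map $F$ for $\alpha=2$, with $\mu_j=(A^Tb)_jx_j$, $k_j(y)=A_{yj}/(A^Tb)_j$ and $\sigma$ the counting measure. The proofs for $\alpha>1$ do not use the normalisation of the $k_j$, and $\eta_c(2)=2$. For every $\eta\in(0,2)$, the normalised iterates thus converge to a minimiser $\lambda^*$ of $V$.

The total masses satisfy $\log m_{n+1}=(1-\eta)\log m_n+\log\langle\lambda_n,w(\lambda_n)^\eta\rangle$, so $m_n\to1/V(\lambda^*)$. Since $\|Ax-b\|^2=m^2V(\lambda)-2m+\|b\|^2$, the iterates of (6) converge to a minimiser of $\|Ax-b\|$ over $x\ge0$. Along the way, $\sum_jx_j(A^Tb)_j^2/(A^TAx)_j$ never decreases.

## 5 Attracting Cycles above the Threshold

The bound in Theorem 2 is sharp, even for Gaussian components with identity covariance. Let $e_1,\dots,e_J$ be the canonical basis of $\mathbb R^J$.

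**Theorem 3.** *Let $\eta_c(\alpha)<\eta<2$ and $\varepsilon>0$. There exist $J$ and a smooth function $p$ on $\mathbb R^J$ such that (A1) holds with $k_j=\mathcal N(\cdot\,;e_j,\mathrm{Id})$ and $\mathcal I$ has a periodic orbit in $\mathcal S_J^+$ with the following properties.*

*(i) It attracts a non-empty open set of initial weights.*

*(ii) Two of its points are at total variation distance greater than $1-\varepsilon$.*

These components are linearly independent, so $\Psi_\alpha$ is strictly convex. The proof prescribes the logarithms of the weights along a cycle and then builds a target that makes the algorithm follow them.

### 5.1 Reduction to a Piecewise Linear Problem

We may first replace the Gaussian model by a matrix.

**Lemma 1.** *Let $(A_{j\ell})$ be a non-negative matrix with $J$ rows and no zero row or column, and let $s_\ell>0$. The map*

$$
B^A_j(\mu)=\sum_\ell s_\ell A_{j\ell}\Big(\sum_i\mu_iA_{i\ell}\Big)^{-\beta}
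$$

*is a limit, in $C^1$ on compact subsets of $(0,\infty)^J$, of positive multiples of maps $B$ associated with $k_j=\mathcal N(\cdot\,;e_j,\mathrm{Id})$ and smooth targets satisfying (A1).*

*Proof.* By continuity we may assume that $A$ is positive. We have $k_j(y)=\varphi(y)e^{y_j}$ with $\varphi$ independent of $j$. Let $y^\ell=(\log A_{j\ell})_j$. Integrating $k_j(\mu k)^{-\beta}$ against $\sum_\ell s_\ell\varphi(y^\ell)^{-\alpha}\delta_{y^\ell}$ gives exactly $B_j^A(\mu)$.

Replace the atoms by narrow smooth bumps of compact support, add $\epsilon(\sum_ik_i)^\beta$, and call the resulting function $\chi$. The added term contributes $O(\epsilon)$ locally in $C^1$, since $\mu k$ is comparable to $\sum_ik_i$.

For $C>0$, the target $p=(C\chi)^{1/\beta}$ is smooth and comparable to $\sum_ik_i$, so (A1) holds. It satisfies

$$
C^{-1}B_j(\mu)=\int k_j(\mu k)^{-\beta}\chi\,\mathrm dy+C^{-1}(\alpha-1)\kappa\Big(\sum_i\mu_i\Big)^{-\beta}.
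$$

Let the widths of the bumps, $\epsilon$ and $1/C$ tend to zero. ∎

Now fix a period $N$ and functions $x_j:\mathbb Z/N\mathbb Z\to\mathbb R$, one per component. Put $G_j(t)=(x_j(t+1)-x_j(t))/\eta$. A *column* is a vector $\ell\in[-\infty,\infty)^J$ with at least one finite entry. To a column we attach

$$
Q_\ell(t)=\max_i\,[x_i(t)+\ell_i],\qquad\Phi_\ell(j,t)=\ell_j-\beta\,[Q_\ell(t)+G_j(t)].
$$

We say that $\ell$ *serves* $(j,t)$ if this pair maximises $\Phi_\ell$ over all components and times. It does so *via* $i$ if, in addition, $i$ is the only maximiser in $Q_\ell(t)$.

**Definition 1 (Skeleton).** A *skeleton* consists of functions $x_j$ and finitely many columns with three properties.

(S1) Every pair $(j,t)$ is served by some column. Whenever $\ell$ serves $(j,t)$, it does so via some index $i(\ell,t)$.

(S2) For some real numbers $r_\ell$, the recursion

$$
\xi_j(t+1)=\xi_j(t)+\frac\eta\beta\log\sum_{\ell\text{ serves }(j,t)}e^{\,r_\ell-\beta\,\xi_{i(\ell,t)}(t)}\tag{7}
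$$

has an $N$-periodic solution at which the derivative of the period map has spectral radius less than $1$.

(S3) There are two times at which the sets $\operatorname{argmax}_jx_j(t)$ are disjoint.

**Proposition 3.** *If a skeleton exists, the conclusion of Theorem 3 holds.*

*Proof.* For large $L$, take $A_{j\ell}=e^{L\ell_j}$ and $s_\ell=e^{r_\ell-L\max\Phi_\ell}$. At time $t$, use the coordinates $\mu_j=e^{Lx_j(t)+\xi_j}$. The step $\mu\mapsto\mu\,B^A(\mu)^{\eta/\beta}$ from time $t$ to time $t+1$ becomes

$$
\xi_j\mapsto\xi_j+\frac\eta\beta\log\sum_\ell e^{\,r_\ell+L[\Phi_\ell(j,t)-\max\Phi_\ell]}\Big(\sum_ie^{\,\xi_i+L[x_i(t)+\ell_i-Q_\ell(t)]}\Big)^{-\beta}.
$$

By (S1), this map converges to (7) locally in $C^1$ as $L\to\infty$.

By (S2), the period map of (7) is a strict contraction of a small ball in a suitable norm. This persists under $C^1$-small perturbations. For large $L$ we therefore obtain an attracting periodic orbit along which $\xi$ stays bounded as $L\to\infty$. Its normalised weights concentrate on $\operatorname{argmax}_jx_j(t)$, so (S3) gives (ii).

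Fix such an $L$. By the same persistence, the orbit survives the approximation of Lemma 1. Multiplying $B$ by a constant does not change $\mathcal I$, and normalisation is an open map, which gives (i). ∎

### 5.2 Choice of the Skeleton

Theorem 3 follows from Proposition 3 and the next result, which is proved in Appendix A.

**Proposition 4.** *A skeleton exists whenever $\eta_c(\alpha)<\eta<2$.*

Each range of $\alpha$ needs its own mechanism.

- For $\alpha<-1$, a component loses most of its weight in one step. The resulting gap in the approximation drives the growth of other components.
- For $-1\le\alpha<1$, a component grows at a slowly increasing rate and overshoots. Its subsequent decay sets the growth rates of the components that follow it.
- For $\alpha>1$, an overshooting component must push down a competitor whose equilibrium weight is higher than its own. The construction achieves this precisely when $\eta-1>\min(\alpha-1,1/(\alpha-1))$.

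These are worst-case models, with many components and weights of very different magnitudes. A given model may well tolerate a larger learning rate.

## 6 Related Work

### 6.1 The Power Descent (Daudel, Douc and Portier, 2021; Daudel and Douc, 2021)

For $\alpha>1$, $\kappa>0$ and $\eta\le1$, Daudel, Douc and Portier (2021, Theorem 3) prove an $O(1/n)$ bound under a bounded gradient assumption, on a general parameter space. For $\alpha<1$ and $\eta\le1$, Daudel and Douc (2021, Theorem 2) prove convergence of the weights when the components are linearly independent and satisfy an integrability condition. Theorem 2 needs only (A1) and reaches $\eta_c(\alpha)$. It is restricted to finite mixtures, and its constants are not explicit.

### 6.2 Monotonic Alpha-divergence Minimisation (Daudel, Douc and Roueff, 2023)

The branch $\alpha<0$ of $\eta_c$ appears in that paper as a sufficient condition for monotonicity. Theorem 3 shows that it is also necessary for convergence on all models. For $\alpha\in[0,1)$, it shows that the exponent $\eta/(1-\alpha)$ in their weights update cannot exceed $1/(1-\alpha)$ within the range $\eta<2$, even with frozen components. Theorem 1 supplies the mirror branch, with a different monotonic quantity.

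### 6.3 Multiplicative Updates with an Exponent (Badeau, Bertin and Vincent, 2010)

With $\eta=1$, (6) is the algorithm of Daube-Witherspoon and Muehllehner (1986) and Lee and Seung (2001). Its convergence was studied by De Pierro (1987) and Eggermont (1990). Badeau, Bertin and Vincent (2010) allow an exponent and prove local stability of the solutions, whereas Example 2 is global. Exponents also appear in algorithms for optimal design, where Yu (2010) derives convergence from monotonicity of the criterion.

Three ideas used above have earlier sources. For $\alpha=\eta=2$, $E$ is a bilinear form in two consecutive iterates, in the spirit of the analysis of symmetric threshold networks by Goles and Olivos (1980). Tracking the relative entropy to a limit point goes back to Csiszár and Tusnády (1984). Goujaud, Taylor and Dieuleveut (2023) prescribe a cycle of the heavy-ball method and fit an objective to it. We combine that strategy with the logarithmic limit used in tropical geometry (Viro, 2001).

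| Order | Convergence in the works of Section 6.1 | Exact range within $(0,2)$ | Monotonic quantity |
|---|---|---|---|
| $\alpha\le-1$ | $\eta\le1$ | $\eta\le1-1/\alpha$ | $\Psi_\alpha$ |
| $-1<\alpha<0$ | $\eta\le1$ | $\eta\le1-\alpha$ | $\Psi_\alpha$ |
| $0\le\alpha<1$ | $\eta\le1$ | $\eta\le1$ | $\Psi_\alpha$ |
| $1<\alpha\le2$ | $\eta\le1$ | $\eta\le\alpha$ | $E$ |
| $\alpha>2$ | $\eta\le1$ | $\eta\le\alpha/(\alpha-1)$ | $E$ |

Table 1: Learning rates for which the Power Descent is guaranteed to converge.

## 7 Conclusion

Among learning rates in $(0,2)$, the Power Descent solves every finite mixture problem exactly when $\eta\le\eta_c(\alpha)$. The threshold depends only on the distance from $\alpha$ to $[0,1]$, although its two branches are governed by different monotonic quantities.

We have not treated the endpoint $\eta=2$ or Monte Carlo versions of the update. It also remains to find the threshold for a fixed number of components, and to decide whether $E$ can be used to update the component parameters when $\alpha>1$.

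## Appendix A Deferred Proofs for Section 5

We prove Proposition 4. A *shape* is a function $a$ on $\mathbb Z/N\mathbb Z$, with increments $\Delta a(t)=a(t+1)-a(t)$. Each shape provides $N$ components, its *copies* $x(t)=a(t-t_0)$. The *phase* of such a copy at time $t$ is $t-t_0$. Unspecified entries of a column are $-\infty$. Notation introduced in A.2, A.3 or A.4 is local to that subsection.

### A.1 A Criterion for $\alpha<1$

Let $\beta>0$ and put $z_j=x_j+\beta G_j=x_j+\tau\Delta x_j$. Fix a time $s$ and a column $\ell$ with $Q_\ell(s)=0$. Call a component $i$ *anchored* if $\ell_i=-x_i(s)$ and

$$
Q_\ell(t)>G_i(s)-G_i(t)\qquad\text{for all }t\ne s.\tag{8}
$$

**Lemma 2.** *Suppose that $j$ is anchored. Suppose also that every $i\neq j$ either is anchored with $z_i(s)>z_j(s)$, or satisfies $\max_t\Phi_\ell(i,t)<-z_j(s)$. Then some column serves $(j,s)$ via $j$ and serves no other pair.*

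*Proof.* If $i$ is anchored, $\Phi_\ell(i,\cdot)$ has a strict maximum at $s$, equal to $-z_i(s)$. Hence $(j,s)$ is the only maximiser of $\Phi_\ell$. This remains true after slightly lowering all entries other than $\ell_j$, and $j$ is then the only maximiser in $Q_\ell(s)$. ∎

If every pair $(j,t)$ is served by exactly one column, and via $j$, then (7) with $r=0$ reads $\xi(t+1)=(1-\eta)\xi(t)$. In that situation (S1) and (S2) hold.

### A.2 The Case $\alpha<-1$

Here $\eta>\eta_c(\alpha)$ is equivalent to $1/\tau<\eta-1$. Choose $U\in(1/\tau,\eta-1)$ and put $Z=\tau U-1$, so that $0<Z<\tau-1$. Let $N=2M+1$ with $M$ large. Define two shapes, affine between the listed phases, by

$$
a(0)=-1,\qquad a(1)=U-1,\qquad a(M+1)=a(2M)=0,
$$

$$
b(0)=b(2M+1)=Z/2-\tau,\qquad b(1)=b(M+1)=Z/2-\tau+1 .
$$

For large $M$, the increments of $a$ lie in $[-1,U]$ and those of $b$ lie in $[-1/M,1]$. Both intervals are shorter than $\eta$, so

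$$
G_i(s)-G_i(t)<1\qquad\text{for all }i,s,t.\tag{9}
$$

The value of $z$ is $Z$ in phase $0$ of $a$ and $Z/2$ in phase $0$ of $b$. In all other phases it is at most $\tau/M<Z/2$.

*Phase $0$ of $a$.* Use the column whose only finite entry is $\ell_j=1$. In phases $1,\dots,2M-1$ we have $Q_\ell\ge U>G_j(s)$ and $G_j\ge0$. In phase $2M$ we have $Q_\ell=1$ and (9) applies. Thus $j$ is anchored, and Lemma 2 applies.

*All other pairs $(j,s)$.* Give the entry $-x_i(s)$ to $j$ and to the copies of $a$ and $b$ that are in phase $0$ at time $s$. The copy of $b$ gives $Q_\ell\ge1$ at times $s+1,\dots,s+M+1$. The copy of $a$ does so at times $s+M+1,\dots,s+2M$. By (9), all these components are anchored. Among them, $j$ has the strictly smallest value of $z(s)$, so Lemma 2 applies.

Finally, $b<0$, so the maximisers of $x_j(t)$ are the copies of $a$ in phases $M+1,\dots,2M$. These sets are disjoint at times $t$ and $t+M$, which proves (S3).

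### A.3 The Case $-1\le\alpha<1$

Here $\eta>\max(1,\beta)$, so $0<\tau<1$. Put

$$
h_n=\sum_{i=2}^n\frac1i,\qquad U_m=\frac1m\sum_{n=1}^mh_n,\qquad D_m=h_m-U_m=\frac{m-1-h_m}{m}.
$$

Then $0\le D_m<1$ and $D_m\to1$. Since $h_m\le(m-1)/2$, we have $U_m-U_{m-1}=D_m/(m-1)\ge1/(2m)$, and therefore

$$
U_m-U_n\ge(h_m-h_n)/2\qquad(n\le m).\tag{10}
$$

Choose $m_0\ge2$ such that $\eta U_m>h_m$ for all $m>m_0$. Let $H=h_{m_0}+4$, fix $\theta\in(1/\eta,1)$ and put $M=\lfloor N^\theta\rfloor$. For large $N$,

$$
M>m_0,\qquad\eta U_M>h_N,\qquad(1-\tau)(U_N-U_M)>H.\tag{11}
$$

**Shapes.** Let $m\in\{m_0+1,\dots,M\}\cup\{N\}$, with $H_N=0$ and $H_m=H$ otherwise. Define

$$
a_m(-n)=-H_m-n(U_m-U_n)\qquad(1\le n\le m),
$$

and $a_m=-H_m$ in the remaining phases, which we call *flat*. Then $\Delta a_m(-n)=U_m-h_n$ for $1\le n\le m$, and $\Delta a_m=0$ in the flat phases. These increments lie in $[-D_m,U_m]$ and rise by at most $\frac12$ per step. Every component therefore satisfies

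$$
\eta\,[G_j(s)-G_j(s-i)]\le\min(i/2,h_N)\qquad(i\ge1).\tag{12}
$$

Call the copies of $a_N$ *leaders*, and let $d=-a_N$. On $\{0,\dots,N\}$ the function $d$ is concave, with $d(0)=0$ and $d(N-1)=U_N$. Its first $i_0=\lceil2h_N\rceil$ increments are at least $h_{N-i_0+1}-U_N$, which tends to $1$. For large $N$, we thus have $d(i)\ge i/2$ for $i\le i_0$, and $d(i)\ge U_N$ for $i_0\le i<N$ by concavity. Hence

$$
\eta\,d(i)>\min(i/2,h_N)\qquad(1\le i<N).\tag{13}
$$

In particular, the leader in phase $0$ is the only maximiser of $x_j(t)$, which gives (S3).

**Capped entries.** Given a time $s$ and a cap $C>0$, assign the entry $\min(C,d(i))$ to the leader that is in phase $i$ at time $s$, for $0\le i<N$. These entries contribute at most $0$ to $Q_\ell(s)$. The leader just mentioned is in phase $0$ at time $s-i$, so

$$
Q_\ell(s-i)\ge\min(C,d(i))\ge0,\qquad\Phi_\ell\le C+\tau D_N\ \text{ on capped leaders}.\tag{14}
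$$

Both statements remain true if other components are added, or if one leader has its entry raised to $-x_j(s)$ and is no longer counted as capped. We now serve each pair $(j,s)$, where $j$ has shape $a_m$.

**(a) Leaders in phase $0$.** The column equal to $0$ on all leaders has $Q_\ell\equiv0$ and $\Phi_\ell=-\beta G$. It serves exactly the leaders in phase $0$, each via itself.

**(b) The other phases different from $-1$.** Let $\omega=\Delta x_j(s)+D_m\ge0$, so that $G_j(s)-G_j(t)\le\omega/\eta$ for all $t$. We claim that

$$
\omega/\eta<-z_j(s)-\tau D_N.\tag{15}
$$

Given this, choose $C$ strictly between the two sides, use capped entries, and set $\ell_j=-x_j(s)$. By (12), (13) and (14), $j$ is anchored and Lemma 2 applies.

In a flat phase, (15) holds because $\omega<1$ and $-z_j(s)=H$. In phase $-n$ with $2\le n\le m$, we have $\omega=h_m-h_n$. The right-hand side of (15) minus the left-hand side equals

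$$
H_m+\big[n(U_m-U_n)-2\omega\big]+(2-\tau-1/\eta)\,\omega-\tau(D_N-D_m).\tag{16}
$$

The bracket is at least $2(D_n-D_m)\ge-2$, and it is non-negative for $n\ge4$ by (10). Also $2-\tau-1/\eta>0$. It follows that (16) is positive in each case:

- if $m<N$, because $H>3$;
- if $m=N$ and $4\le n<N$, because $\omega>0$;
- if $m=N$ and $n\in\{2,3\}$, because $\omega\to\infty$ with $N$.

**(c) Phase $-1$.** In this phase $z$ equals $\zeta_m=-H_m-(1-\tau)U_m$. By (11), $\zeta_m$ is strictly decreasing in $m$, and $\zeta_m\le-H$. Use capped entries with $C=h_{m_0}$. For every shape $a_{m'}$ with $m'\le m$, give the entry $-x_i(s)$ to its copy $i$ in phase $-1$ at time $s$. The component $j$ is one of these copies.

We check that they are all anchored. At the time $t=s+1-n$, where $2\le n\le N$, each of them satisfies

$$
\eta\,[G_i(s)-G_i(t)]\le h_{\min(n,m)} .
$$

If $n\le m_0$, then $h_n\le\min(C,(n-1)/2)$, so (13) and (14) give $\eta Q_\ell(t)>h_n$. If $n>m_0$, let $n'=\min(n,m,M)$. The chosen copy of $a_{n'}$ is at level $-H$ at time $t$, so $Q_\ell(t)\ge U_{n'}$. The choice of $m_0$ and (11) give $\eta U_{n'}>h_{\min(n,m)}$. This proves (8).

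The anchored components other than $j$ have $\zeta_{m'}>\zeta_m$. The capped leaders have $\Phi_\ell\le C+1<H\le-\zeta_m$. Lemma 2 applies, and the skeleton is complete.

### A.4 The Case $\alpha>1$

Write $\gamma=\alpha-1$, $\rho=\eta-1$ and $\delta=\min(\gamma,1/\gamma)$. We have $\delta<\rho<1$, and in particular $\gamma\ne1$. For two components, set

$$
c_{ji}=\max_t\,[G_j(t)+x_i(t)].
$$

Since $\beta=-\gamma$,

$$
\Phi_\ell(j,t)=\max_i\big[\ell_j+\gamma\ell_i+\gamma(G_j(t)+x_i(t))\big].
$$

Let $[j]$ be the column whose only finite entry is $\ell_j=0$. It serves, via $j$, exactly the pairs $(j,t)$ at which $c_{jj}$ is attained. The next lemma lets one component drive another.

**Lemma 3.** *Let $i\ne j$. Put $c^*=c_{jj}$ if $\gamma<1$ and $c^*=c_{ii}$ if $\gamma>1$. Suppose that*

$$
\alpha c_{ji}>c_{jj}+\gamma c_{ii}\qquad\text{and}\qquad c_{ji}>\delta c_{ij}+(1-\delta)c^*.\tag{17}
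$$

*Then there is a column $[j\leftarrow i]$ that serves, via $i$, exactly the pairs $(j,t)$ at which $c_{ji}$ is attained.*

*Proof.* Take $\ell_i=0$ and $\ell_j=l$. It suffices that $l+\gamma c_{ji}$ exceed each of $\gamma c_{ii}$, $\alpha l+\gamma c_{jj}$ and $\gamma l+\gamma c_{ij}$. This means

$$
\gamma(c_{ii}-c_{ji})<l<c_{ji}-c_{jj},\qquad(1-\gamma)\,l>\gamma(c_{ij}-c_{ji}).
$$

The first condition in (17) says that the interval for $l$ is non-empty. The second says that the last inequality holds near its upper end if $\gamma<1$, and near its lower end if $\gamma>1$. ∎

**Parameters.** Fix $h\in(-\rho,-\delta)$. Choose $h'\in(-\rho,0)$ close to $h$, with $h'>h$ if $\gamma<1$ and $h'<h$ if $\gamma>1$, and such that $h'+\rho$ is not an integer power of $\rho$. Then take $M$ large and $N=(M+1)^2$. Phases are numbered $-1,0,\dots,N-2$. We use one constant component $x_o\equiv h$ and two shapes $u$ and $v$.

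**The shape $u$.** Set $u(-1)=-\eta$ and

$$
G_u(t)=\begin{cases}(-\rho)^{t+1},&-1\le t<M,\\ -\epsilon,&M\le t<M+M^2,\\ (t-M-M^2)/M,&M+M^2\le t\le N-2,\end{cases}
$$

where $\epsilon$ is determined by $\sum_tG_u(t)=0$. Thus $\epsilon\sim1/(2M)$.

For $-1\le t\le M$ we have $u(t)=-\rho-(-\rho)^{t+1}$. On $[M+1,N-1]$ the function $u$ is convex and below $-\rho$ at both ends, hence below $-\rho$ throughout. Note that $u+G_u$ is a strict convex combination of $u(t)$ and $u(t+1)$, and that $u(M)-\epsilon<-\rho$. It follows that $c_{uu}=-\rho$, attained exactly in the phases $t<M$.

Moreover, $u(0)=0$ and $u\le-\rho+\rho^3<0$ elsewhere. For large $M$, the set $\mathsf K=\{t:u(t)>h'\}$ has the form $\{0,2,\dots,t_1\}$ with $t_1$ independent of $M$. Outside $\mathsf K$ we have $u\le-\rho+\rho^{t_1+3}<h'$.

**The shape $v$.** Set $v(t)=h-G_u(t)$ for $M\le t\le N-2$, and $v(-1)=h-1-1/M$. For $-1\le t<M$, set

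$$
G_v(t)=\begin{cases}h'-u(t),&t\in\mathsf K,\\ \epsilon',&t\notin\mathsf K,\end{cases}
$$

where $\epsilon'$ is determined by $v(M)=h+\epsilon$. Then $1/M<\eta\epsilon'=O(1/M)$. Thus $G_v<0$ on $\mathsf K$, and $|G_v|=O(1/M)$ in all other phases. For copies of $u$ and $v$ in the same phase, three facts follow.

- We have $c_{vv}=h+\epsilon$, attained exactly on $\mathsf P=\{M,\dots,M+M^2-2\}$. Indeed, $v\le h+\epsilon$ with equality exactly for $M\le t<M+M^2$.
- We have $c_{vu}=h'$, attained exactly on $\mathsf K$, by the bound on $u$ outside $\mathsf K$.
- We have $c_{uv}=h$, attained exactly in the phases $t\ge M$.

For the last fact, we must check that $G_u+v<h$ when $t<M$. At $t=-1$ the sum is $h-1/M$. For $0\le t\le t_1$ it is at most $\rho^2+h-1+O(1/M)$. For $t_1<t<M$ it is at most

$$
h+\big[\rho^{t+1}+\epsilon-(M-t)/M\big].
$$

The bracket is convex in $t$ and negative at $t=0$ and $t=M-1$, hence negative in between.

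**Columns.** We use $[o]$, which serves $o$ at all times. For each pair of copies $u,v$ in the same phase, we add the following columns.

| Column | Component served | Phases |
|---|---|---|
| $[u]$ | $u$ | $-1\le t<M$ |
| $[u\leftarrow o]$ | $u$ | $-1$ |
| $[u\leftarrow v]$ | $u$ | $M\le t\le N-2$ |
| $[v]$ | $v$ | $\mathsf P$ |
| $[v\leftarrow u]$ | $v$ | $\mathsf K$ |
| $[v\leftarrow u_s]$, for each $s\notin\mathsf P\cup\mathsf K$ | $v$ | $s$ |

Here $u_s$ is the copy of $u$ that is in phase $0$ when $v$ is in phase $s$. The inequalities (17) are strict, so we may verify them with the $O(1/M)$ terms omitted.

*Column $[u\leftarrow o]$.* The value $c_{uo}=1+h>0$ is attained only in phase $-1$. Since $c_{ou}=0$ and $c_{uu},c_{oo}<0$, (17) holds.

*Column $[u\leftarrow v]$.* The first inequality reduces to $h>-\rho$. The second reads $h>\delta h'-(1-\delta)\rho$ if $\gamma<1$, and $h>h'$ if $\gamma>1$. Both hold by the choice of $h'$.

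*Column $[v\leftarrow u]$.* The first inequality reads $\alpha h'>h-\gamma\rho$. The second reads $h'>h$ if $\gamma<1$, and $h'>\delta h-(1-\delta)\rho$ if $\gamma>1$. These also hold by the choice of $h'$, since $h>-\rho$.

*Column $[v\leftarrow u_s]$.* The value $c_{vu_s}=G_v(s)=O(1/M)$ is attained only in phase $s$, because $u_s\le-\rho+\rho^3$ at the other times. The first inequality holds since $c_{uu}$ and $c_{vv}$ are negative. As $c_{u_sv}\le1+h+\epsilon$ and $c^*\le h+\epsilon$, the second follows from

$$
0>\delta(1+h)+(1-\delta)h=\delta+h .
$$

This proves (S1). Property (S3) holds because the copy of $u$ in phase $0$ is the only maximiser of $x_j(t)$.

**A periodic solution of (7).** We seek a solution that depends only on shape and phase, with $\xi_o=0$. Take $r_\ell=0$, except for a value $r$ on the columns $[u\leftarrow o]$ and a value $r'$ on the columns $[u\leftarrow v]$. The only phase served twice is phase $-1$ of $u$, where (7) reads

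$$
\xi_u(0)=\xi_u(-1)-\frac\eta\gamma\log\big(e^{\gamma\xi_u(-1)}+e^{r+\gamma\xi_o}\big).\tag{18}
$$

Choose $e^{\gamma\xi_u(-1)}=1/\eta$ and $e^r=1-1/\eta$. This determines $\xi_u(t)=(-\rho)^t\xi_u(0)$ for $0\le t\le M$.

The recursion for $\xi_v$ is affine and uses $\xi_u$ only in the phases of $\mathsf K$. Its slope over one period is $(-\rho)^{|\mathsf P|}$, so it has a periodic solution. Finally, $r'$ adds the same constant to $\xi_u$ at each step from phase $M$ onwards. We choose it so that $\xi_u(N-1)=\xi_u(-1)$.

**Stability.** At this solution, the derivative of the right-hand side of (18) with respect to $\xi_u(-1)$ is $1-\eta\cdot\eta^{-1}=0$. Consider any solution $\dot\xi$ of the linearised recursion, with no symmetry assumed. Its coordinates tend to zero in the following order.

1. The coordinate $\dot\xi_o$ is multiplied by $-\rho$ at each step.
2. For each copy of $u$, the value in phase $0$ is $-\rho$ times the preceding value of $\dot\xi_o$. The values in phases $0,\dots,M$ therefore tend to zero.
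3. For each copy of $v$, the value is multiplied by $(-\rho)^{|\mathsf P|}$ over each period, up to inputs that tend to zero by item 2.
4. The values of the copies of $u$ in the remaining phases are fixed linear combinations of those in items 2 and 3.

The linearised period map thus has spectral radius less than $1$. This proves (S2) and completes the proof of Proposition 4. ∎
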